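\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{Mass Exchange Gives Swarm-Based Inertial Algorithms\\ an Exponential Speedup in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the energy-stable swarm-based inertial schemes of Gu and Wang, agents move as damped particles and pass mass to the lowest one. We prove that this exchange can reduce the cost of global optimization from exponential to polynomial in the dimension. The objectives are positive definite quadratics with a bounded nonresonant perturbation. They need not be separable and may have exponentially many local minima. From equal masses and Gaussian velocities, with constant parameters, the schemes reach and keep the value at the center of the quadratic, up to a prescribed error, at polynomial cost. This value is the global minimum of the shifted and rotated Rastrigin and Griewank functions. On an explicit family in the same class, energy-stable agents of fixed mass need exponentially many evaluations for every choice of constant parameters. For the Rastrigin function in dimension $d$, two agents reach accuracy $\delta$ in $O(\log(d/\delta))$ iterations, with probability tending to one as $d\to\infty$.
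\end{abstract}

\section{Introduction}

Minimizing a general smooth function of $d$ variables takes exponentially many evaluations \cite{NY}. The useful question about a general-purpose method is therefore on which multimodal landscapes it avoids this cost, and why. Consensus-based and particle swarm methods have global convergence theorems \cite{CJLZ,FKR,HQR}. Their constants, however, involve the initial probability of a neighborhood of the minimizer, which is typically exponentially small in $d$.

Swarm-based gradient descent, introduced by Lu, Tadmor and Zenginoglu \cite{LTZ}, lets agents communicate by transferring mass from high to low ground. This method and its random descent variant \cite{TZ} are known to converge to local minima. Ding, Guerra, Li and Tadmor \cite{DGLT} added mass-dependent noise and proved global convergence through a mean-field limit. None of these results gives a cost polynomial in $d$.

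Inertia has long been proposed as a way to cross barriers \cite{Polyak,AGR}. Nonconvex rate estimates for momentum methods, such as \cite{WLWH,GuptaW}, work in settings that exclude spurious local minima. Gu and Wang \cite{GW} combined inertia with mass transfer in the swarm-based inertial (SBI) method. They characterized its stable equilibria, constructed two energy-stable schemes, and proposed them for high-dimensional problems with few agents. Their theorems do not concern the global minimum. Their reported success rates also fall quickly with the dimension, to $2.3\%$ for the stabilized scheme with $100$ agents on the six-dimensional Rastrigin function. It remained open whether the method can work in high dimension, and whether the exchange of mass makes an essential difference.

We answer both questions for the discrete schemes of \cite{GW}, with their update rules unchanged.
\begin{itemize}
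\item For a quadratic with a bounded nonresonant perturbation, the swarm attains the value at the center of the quadratic at polynomial cost (Theorem \ref{thm:main}). No algorithm of subexponential cost can guarantee a lower value on this class (Remark \ref{rmk:optimal}).
\item On a family in this class, agents of fixed mass need exponentially many evaluations even to visit the global well, however their constant parameters are tuned (Theorem \ref{thm:lower}).
\item On the Rastrigin function, two agents converge to the global minimizer at a linear rate. The parameters and the rate do not depend on $d$ (Theorem \ref{thm:two}).
\end{itemize}

Both directions of the exchange are used. An agent that loses mass passes slowly from overdamped to underdamped motion. The overdamped stage aligns it with the flattest direction of the quadratic. It then crosses the center so fast that the perturbation averages out. An agent that gains mass is held in place until friction has removed its kinetic energy, so the swarm keeps the value seen during that crossing. This retention property holds for arbitrary smooth objectives (Theorem \ref{thm:retain}).

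The energy estimate is that of \cite{GW}. The alignment is a form of the power method, and the decreasing damping resembles that of \cite{SBC}. The averaging uses van der Corput's lemma and a Fourier norm of the type introduced by Barron \cite{Barron}. Methods with built-in smoothing can also exploit landscapes of this kind \cite{HLS}, and Langevin dynamics has a dimension-independent spectral gap on the Rastrigin function \cite{KM}. The new point is that mass exchange alone produces an exponential gain, with no noise after initialization. The polynomial in Theorem \ref{thm:main} has a large degree, which we have not optimized, and its parameters are not practical recommendations.

In \S2 we recall the schemes and their energy law. In \S3 we prove the polynomial bound. In \S4 we treat agents of fixed mass and the Rastrigin function, and \S5 concludes.

\section{Swarm-based inertial schemes}

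Throughout, $F\in C^2(\R^d)$, $F_*=\inf F>-\infty$ and $\|\nabla^2F\|\le L$. It follows that $|\nabla F|^2\le 2L(F-F_*)$. Agent $i\in\{1,\dots,N\}$ has position $x_i^n$, velocity $v_i^n$ and mass $m_i^n\ge0$, with $\sum_i m_i^n=1$. Put $M_i^n=m_i^n+\epsilon$. Let $F_-^n$ and $F_+^n$ be the smallest and largest of the values $F(x_i^n)$. The \emph{leader} $i_n$ is an index attaining $F_-^n$, with ties broken by any rule. The SBI-SIMEX scheme of \cite{GW} is
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
x_i^{n+1}&=x_i^n+hv_i^{n+1},\\
v_i^{n+1}&=v_i^n-\Big(hR+\frac{M_i^{n+1}-M_i^n}{2M_i^n}\Big)v_i^{n+1}
-\frac{hw_i}{M_i^n}\Big(\nabla F(x_i^n)+\kappa(x_i^{n+1}-x_i^n)\Big),\\
m_i^{n+1}&=(1-h\phi_i^n)m_i^n+h\mathbf 1_{\{i=i_n\}}\sum_j\phi_j^nm_j^n,
\qquad
\phi_i^n=\Big(\frac{F(x_i^n)-F_-^n+\epsilon}{F_+^n-F_-^n+\epsilon}\Big)^p .
\end{aligned}\right.
\end{equation}
Here $h,R,w_i,\epsilon,p>0$ and $\kappa\ge0$. The case $\kappa=0$ is the SBI-IMEX scheme. Each agent uses one evaluation of $(F,\nabla F)$ per step. We work in exact arithmetic and do not merge or remove agents.

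Fix an agent and drop its index. Define
\[
\gamma=hR,\qquad u^n=\sqrt{M^n/w}\;v^n,\qquad \tau_n=h\sqrt{w/M^n},\qquad r_n=\sqrt{M^{n+1}/M^n}.
\]
The first two equations of \eqref{eq:scheme} become
\begin{equation}\label{eq:u}
u^{n+1}=b_n\big(u^n-\tau_n\nabla F(x^n)\big),\quad x^{n+1}=x^n+\tau_{n+1}u^{n+1},\quad
b_n=\frac{2r_n}{1+r_n^2+2\gamma+2\kappa\tau_n^2}.
\end{equation}
Note that $b_n\le(1+2\gamma)^{-1/2}$ and $b_n\le 2/r_n$. The mechanical energy divided by $w$ is
\[
H^n=F(x^n)+\tfrac12|u^n|^2 .
\]
The following lemma is the energy law of \cite{GW}, with the added observation that a step cannot jump over a barrier.

\begin{lem}\label{lem:energy}
Let $(M^n)$ be any positive sequence. If $\tau_n^2(L-2\kappa)\le2\gamma$, then $H^{n+1}\le H^n$, and $F\le H^n$ on the segment $[x^n,x^{n+1}]$. If $\tau_n^2(L-2\kappa)\le\gamma\le1$, then $H^{n+1}\le H^n-\frac\gamma4|u^n|^2$.
\end{lem}

\begin{proof}
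Let $\tilde u=u^{n+1}/r_n$, so that $x^{n+1}-x^n=\tau_n\tilde u$ and
\[
\big(\tfrac12(1+r_n^2)+\gamma+\kappa\tau_n^2\big)\tilde u=u^n-\tau_n\nabla F(x^n).
\]
The convex function $\widehat F(x)=F(x^n)+\nabla F(x^n)\cdot(x-x^n)+\frac L2|x-x^n|^2$ majorizes $F$. Taking the inner product of the last display with $\tilde u$ gives
\[
\widehat F(x^{n+1})+\tfrac12|u^{n+1}|^2
=H^n-\tfrac12|u^n-\tilde u|^2-\big(\gamma-\tfrac12\tau_n^2(L-2\kappa)\big)|\tilde u|^2 .
\]
Under the first hypothesis, $H^{n+1}\le H^n$, and $\widehat F\le H^n$ at both ends of the segment, hence on all of it. For the last claim use $|u^n-\tilde u|^2+\gamma|\tilde u|^2\ge\frac{\gamma}{1+\gamma}|u^n|^2$.
\end{proof}

Both hypotheses hold at every step if
\begin{equation}\label{eq:stable}
h\le\tfrac12,\qquad \gamma\le1,\qquad hw_i(L-2\kappa)\le R\epsilon .
\end{equation}
The factor $\epsilon$ does not appear in the step restriction stated in \cite{GW} for $\kappa=0$. It is needed to make the estimate there dissipative for light agents.

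\section{Global search at polynomial cost}

\subsection{Agents that gain mass}

The scheme stores no past positions. Nevertheless, for small $w$ it keeps, up to a small error, the lowest value visited by any agent.

\begin{thm}\label{thm:retain}
Assume \eqref{eq:stable}, $w_i=w$, and $H_i^n\le F_*+\bar H$ for all $i$ at some step $n$. For $0<\delta\le\bar H$ put
\[
k=\Big\lceil\frac1\gamma\log\frac{8\bar H}{\delta}\Big\rceil,\qquad
\underline m=\frac h2(1-h)^k\min\Big\{\frac1N,\Big(\frac{\delta}{4\bar H}\Big)^p\Big\}.
\]
If $64h^2(k+1)^2L\bar H^2w\le\underline m\,\delta^2$, then some agent $j$ satisfies $F(x_j^l)\le H_j^l\le F_-^n+\delta$ for all $l>n+k$.
\end{thm}

\begin{proof}
Suppose first that the agents with $F(x_i^n)\le F_-^n+\delta/4$ hold at least half of the mass. Then one of them has mass at least $(1-h)/(2N)\ge h/(2N)$ at step $n+1$. Otherwise the remaining agents hold at least half of the mass. Each of them has $\phi_i^n\ge(\delta/4\bar H)^p$, so the leader receives at least $\frac h2(\delta/4\bar H)^p$.

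A mass decreases by at most the factor $1-h$ per step. In both cases, therefore, some agent $j$ has $F(x_j^n)\le F_-^n+\delta/4$ and $M_j^l\ge\underline m$ for $n+1\le l\le n+k+1$. For this agent and these steps,
\[
\tau_l\le\bar\tau:=\frac{\delta}{8(k+1)\sqrt L\,\bar H}.
\]
By Lemma \ref{lem:energy}, from step $n$ on we have $|u^l|\le\sqrt{2\bar H}$, and $|\nabla F|\le\sqrt{2L\bar H}$ along the polygonal path. Since $b_l\le e^{-\gamma/2}$, \eqref{eq:u} gives
\begin{align*}
F(x^{n+k+1})-F(x^n)&\le 2(k+1)\bar\tau\sqrt L\,\bar H=\delta/4,\\
|u^{n+k+1}|&\le e^{-\gamma k/2}\sqrt{2\bar H}+k\bar\tau\sqrt{2L\bar H}\le\sqrt\delta .
\end{align*}
Thus $H_j^{n+k+1}\le F_-^n+\delta$, and the energy does not increase afterwards.
\end{proof}

\subsection{Agents that lose mass}

We need two estimates for damped oscillators. From now on, $C$ and $c$ denote positive absolute constants that may change from line to line. Put
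\[
J(a)=\begin{pmatrix}0&a\\-a&-1\end{pmatrix},\qquad
\rho(a)=\tfrac12-\sqrt{(\tfrac14-a^2)_+}\,.
\]
The function $\rho$ is nondecreasing on $[0,\infty)$. It satisfies $\rho(a)\le\min\{\frac12,2a^2\}$, and $d\rho/d(a^2)\ge1$ for $a<\frac12$. Also $\|e^{tJ(a)}\|\le1$ for $t\ge0$, because the symmetric part of $J(a)$ is nonpositive.

\begin{lem}\label{lem:growth}
Let $a:[0,T]\to[0,\bar a]$ be a nondecreasing step function, with $T\ge1$. Let $U(t,s)$ be the propagator of $\dot y=J(a(t))y$. With $\Sigma=(1+\bar a)T$ and $K=C\Sigma^2$, for $0\le s\le t\le T$,
\[
\|U(t,s)\|\le Ke^{-\int_s^t\rho(a)},\qquad
|U(t,0)(1,0)^\top|\ge K^{-1}e^{-\int_0^t\rho(a)} .
\]
For constant $a\ge1$ one has $\|e^{tJ(a)}\|\le\sqrt3\,e^{-t/2}$.
\end{lem}

\begin{proof}
Let $P=e^{t/2}(y_1+y_2)$ and $Q=e^{t/2}(y_1-y_2)$. Then $\dot P=(\frac12-a)Q$ and $\dot Q=(\frac12+a)P$. For constant $a$ the quantity $(a+\frac12)P^2+(a-\frac12)Q^2$ is conserved, which proves the last claim.

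In the time $\varsigma=\int(\frac12+a)\,dt\le\Sigma$ the system reads
\[
Q'=P,\qquad P'=qQ,\qquad q=\frac{1-2a}{1+2a}\in(-1,1].
\]
Here $q$ is nonincreasing and $\sqrt{q_+}\,d\varsigma=(\frac12-\rho(a))\,dt$.

On the initial interval where $q\ge0$, put $k=\sqrt q$. The function $W=|P|+k|Q|$ satisfies $W'\le kW$ and does not increase at jumps. Integrating $Q'=P$, we find that the propagator of $(P,Q)$ has norm at most $C\Sigma\exp\int k\,d\varsigma$ there. For the data $P=Q=1$, the function $P-kQ$ starts nonnegative. It satisfies $(P-kQ)'=-k(P-kQ)$ and does not decrease at jumps while $Q>0$. Hence $Q'\ge kQ$, and $Q\ge\exp\int k\,d\varsigma$.

On the remaining interval, where $q<0$, put $W=Q^2+P^2/(|q|+\Sigma^{-2})$. This function does not increase at jumps. Between jumps,
\[
|W'|=\frac{2\Sigma^{-2}|PQ|}{|q|+\Sigma^{-2}}\le\frac W\Sigma .
\]
Since $\frac12(P^2+Q^2)\le W\le\Sigma^2(P^2+Q^2)$, the propagator has norm at most $C\Sigma$. It is a $2\times2$ matrix of determinant one, so its inverse has the same norm. Composing the two intervals proves both bounds.
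\end{proof}

\begin{lem}\label{lem:osc}
Let $\dot f(t)=De^{-t/2}\sin(\Omega t+\varphi)$ with $D,\Omega>0$, and let $T\ge\pi/\Omega$. For real $\nu\ne0$ and $0\le t\le T$,
\[
\Big|\int_0^te^{\ii\nu f(s)}\,ds\Big|\le CTe^{T/4}\Big(\frac{\Omega}{|\nu|D}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\zeta^2=\Omega e^{T/2}/(|\nu|D)$. We may assume $0<\zeta<1$. The times at which $|\sin(\Omega s+\varphi)|<\zeta$ have total length at most $C\zeta T$. The rest of $[0,t]$ splits into at most $C\Omega T$ intervals on which $\dot f$ is monotone and $|\dot f|\ge\zeta De^{-T/2}$. On each of them, integration by parts bounds the integral by $4e^{T/2}/(|\nu|\zeta D)=4\zeta/\Omega$. The total is at most $C\zeta T$.
\end{proof}

\subsection{Perturbed quadratics}

We consider real objectives of the form
\begin{equation}\label{eq:class}
F(x)=\tfrac12\langle A(x-x^\circ),x-x^\circ\rangle+G(x),\qquad
G(x)=\int_{\R^d} e^{\ii\xi\cdot x}\,d\mu(\xi),
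\end{equation}
where $A$ is symmetric and $\mu$ is a complex measure. Let $\lambda_1$ be the smallest eigenvalue of $A$, of any multiplicity, and let $\Pi$ be the projection onto its eigenspace. Define
\[
\|G\|_A=\int(1+|\xi|)^2\,d|\mu|+\int_{\xi\ne0}\frac{|\xi|(1+|\xi|)}{|\Pi\xi|^{1/2}}\,d|\mu| .
\]
The second integral expresses nonresonance: the frequencies of $G$ should not be orthogonal to the flattest eigenspace. We write $F\in\mathcal F(S)$ if
\begin{itemize}
\item $d\le S$ and $\|G\|_A\le S$;
\item the spectrum of $A$ lies in $[1,S]$;
\item every eigenvalue different from $\lambda_1$ is at least $(1+1/S)\lambda_1$.
\end{itemize}
Then $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ are at most $S$, and we take $L=2S$. The perturbation need not be small relative to $A$.

\begin{thm}\label{thm:main}
There is an absolute constant $S_0$ such that the following holds for every integer $S\ge S_0$ and every $F\in\mathcal F(S)$. Run \eqref{eq:scheme} with
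\[
N=S^{67},\quad h=S^{-62},\quad R=S^2,\quad \epsilon=e^{-S^4},\quad w_i=R^2\epsilon,\quad 0<p\le S^{-5},\quad 0\le\kappa\le2S .
\]
Start from masses $1/N$, any fixed positions with $|x_i^0-x^\circ|\le S$, and velocities $v_i^0=e^{S^3}z_i$, where the $z_i$ are independent standard Gaussian vectors. Then the energy of every agent is nonincreasing. With probability at least $1-e^{-S}$, some agent $j$ satisfies
\[
F(x_j^n)\le F(x^\circ)+1/S\qquad\text{for all } n\ge S^{67}.
\]
If $x^\circ$ is the only critical point with value at most $F(x^\circ)+1/S$, then also $x_j^n\to x^\circ$.
\end{thm}

\begin{proof}
Translate so that $x^\circ=0$. This does not change $|\mu|$. We have $\gamma=S^{-60}$, and \eqref{eq:stable} holds. All inequalities below are for large $S$.

\emph{Step 1: an agent that does not lead.}
Call agent $i$ good if
\begin{equation}\label{eq:good}
|\Pi z_i|\ge\frac1{10},\qquad
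\int_{\xi\ne0}\frac{|\xi|(1+|\xi|)}{|\xi\cdot\Pi z_i|^{1/2}}\,d|\mu|\le20S .
\end{equation}
Since $\mathbb E|\xi\cdot\Pi z_i|^{-1/2}\le2|\Pi\xi|^{-1/2}$, each condition fails with probability at most $1/10$. We apply Hoeffding's inequality and the bound $\mathbb P(|z_i|>S)\le e^{-(S-\sqrt d)^2/2}$. With probability at least $1-e^{-S}$, at least half of the agents are good and all $|z_i|\le S$. The rest of the proof is deterministic on this event.

Put $\bar n=4S^{66}$. There is one leader per step and $N/2>\bar n+1$. So some good agent does not lead at any step $n\le\bar n$. We call it the scout.

All agents have $H_i^0-F_*\le e^{2S^4}$. By Lemma \ref{lem:energy}, $F_+^n-F_-^n\le e^{2S^4}$, and so $\phi_i^n\ge e^{-4pS^4}\ge\frac12$. The mass of the scout therefore satisfies
\begin{equation}\label{eq:loss}
(1-h)m^n\le m^{n+1}\le(1-h/2)m^n,\qquad n\le\bar n .
\end{equation}

\emph{Step 2: the initial flight.}
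Let $n_0=4S^{64}$. For every agent and $n\le n_0$ we have $m^n\ge N^{-1}(1-h)^n\ge e^{-9S^2}$. The velocity update is
\[
v^{n+1}=\hat b_n\Big(v^n-\frac{hw}{M^n}\nabla F(x^n)\Big),\qquad
\frac1{\hat b_n}=1+\gamma+\frac{r_n^2-1}2+\kappa\tau_n^2\ge1+\gamma-\frac h2\ge e^{\gamma/2}.
\]
Let $B_n=\hat b_0\cdots\hat b_{n-1}\le e^{-\gamma n/2}$ and $\sigma_n=h(B_1+\dots+B_n)\le2S^{-2}$. If $n\le n_0$ and $|x^l|\le e^{S^3}$ for all $l<n$, summing the force terms gives
\[
|v^n-B_nv^0|\le\epsilon e^{2S^3},\qquad |x^n-\sigma_nv^0|\le S+1 .
\]
The second bound implies $|x^n|\le e^{S^3}$, so by induction both hold up to $n_0$. Since $B_{n_0}\le\epsilon^2$, we obtain $|u^{n_0}|\le1$. Consequently
\begin{equation}\label{eq:Hbar}
H_i^n-F_*\le e^{3S^3}\qquad\text{for all } i\text{ and all } n\ge n_0 .
\end{equation}
For the scout, $\hat b_0\ge\frac12$, so $\sigma:=\sigma_{n_0}\ge h/2$.

\emph{Step 3: alignment.}
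We now follow the scout. Put $\omega_n=\sqrt{\epsilon/M^n}\le1$, so that $\tau_n=\gamma\omega_n$. By \eqref{eq:loss},
\[
\omega_n\le\omega_{n+1}\le(1+h)\omega_n,\qquad b_n=1-\gamma+O(S\gamma^2).
\]
Let $Y_n=(A^{1/2}x^n,u^n)$. With the realized masses regarded as given, \eqref{eq:u} reads $Y_{n+1}=\mathbb T_nY_n+g_n$, where
\[
g_n=-\gamma\omega_n\big(0,\nabla G(x^n)\big)+O(S^{3/2}\gamma^2).
\]
On the eigenspace of an eigenvalue $\lambda$, with $a_n=\omega_n\sqrt\lambda$, the operator $\mathbb T_n$ acts by the matrix
\begin{equation}\label{eq:T}
\begin{pmatrix}1-b_n\gamma^2a_na_{n+1}&b_n\gamma a_{n+1}\\-b_n\gamma a_n&b_n\end{pmatrix}
=e^{\gamma J(a_n)}+O(S\gamma^2).
\end{equation}
In particular, every product of at most $\bar n$ of the $\mathbb T_n$ has norm at most $2$.

Define $\Gamma_n(\lambda)=\gamma\sum_{l=n_0}^{n-1}\rho(\omega_l\sqrt\lambda)$. Lemma \ref{lem:growth} applies with $T\le4S^6$, $\bar a=\sqrt S$ and $K=CS^{13}$. Expand the product of the matrices \eqref{eq:T} over steps $n_0,\dots,n-1$. A term with $j$ error factors contains at most $j+1$ propagators. Hence the terms with $j\ge1$ have total norm at most
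\[
Ke^{-\Gamma_n(\lambda)}\big[(1+CKS\gamma^2)^{\bar n}-1\big]\le CS^{-27}e^{-\Gamma_n(\lambda)} .
\]
For $y$ in the eigenspace of $\lambda$ and $n_0\le n\le\bar n$, it follows that
\begin{equation}\label{eq:twosided}
S^{-14}e^{-\Gamma_n(\lambda)}|y|\le|\mathbb T_{n-1}\cdots\mathbb T_{n_0}(y,0)|\le S^{14}e^{-\Gamma_n(\lambda)}|y| .
\end{equation}

Let $n_1$ be the first step with $m^{n_1}\le\gamma\epsilon$. Then $n_0<n_1\le3S^{66}$, and $1-\gamma\le\omega_n\le1$ for $n_1\le n\le\bar n$. Reading \eqref{eq:loss} backwards gives $\omega_{n_1-1-j}^2\le\gamma^{-1}e^{-hj/2}$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_{n_1}(\lambda_1)\le\gamma\sum_{j\ge0}\min\big\{\tfrac12,\,2S\gamma^{-1}e^{-hj/2}\big\}\le CS^2\log S .
\end{equation}
Between $n_0$ and $n_1$, the number $\lambda_1\omega_l^2$ crosses the interval $[\frac1{16},\frac18]$ and spends at least $1/(4h)$ steps in it. At each of these steps, $\rho(\omega_l\sqrt\lambda)-\rho(\omega_l\sqrt{\lambda_1})\ge1/(16S)$ for every eigenvalue $\lambda\ne\lambda_1$. At all other steps this difference is nonnegative. Thus
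\begin{equation}\label{eq:gap}
\Gamma_n(\lambda)-\Gamma_n(\lambda_1)\ge S/64\qquad(\lambda\ne\lambda_1,\ n_1\le n\le\bar n).
\end{equation}

Write $Y_n=Y_n^\parallel+Y_n^\perp+Y_n^{e}$. The first two terms solve the homogeneous recursion with data $(\sigma A^{1/2}\Pi v^0,0)$ and $(\sigma A^{1/2}(I-\Pi)v^0,0)$ at step $n_0$. The third has data of size $O(S^{3/2})$ and carries the forcing $g_n$. By \eqref{eq:good}, \eqref{eq:twosided}, \eqref{eq:gap} and $|g_n|\le2S\gamma$,
\[
|Y_n^\perp|\le S^{30}e^{-S/64}|Y_n^\parallel|,\qquad |Y_n^e|\le CS^7\qquad(n_1\le n\le\bar n).
\]
We have $he^{S^3}/20\le|Y_{n_0}^\parallel|\le e^{S^3}$. So \eqref{eq:twosided} and \eqref{eq:Gamma} give $|Y_{n_1}^\parallel|>S^{50}$. After $n_1$, $\Gamma_n(\lambda_1)$ grows by $\gamma/2$ per step. Hence there is a first step $n_2>n_1$ with $|Y_{n_2}^\parallel|\le S^{50}$, and $n_2\le n_1+3S^{63}$. Since $\|\mathbb T_n-I\|\le\frac12$,
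\begin{equation}\label{eq:aligned}
\tfrac12S^{50}\le|Y_{n_2}^\parallel|\le S^{50},\qquad |Y_{n_2}-Y_{n_2}^\parallel|\le CS^7 .
\end{equation}

\emph{Step 4: passage through the center.}
Put $\theta=\Pi z/|\Pi z|$, where $z$ is the Gaussian vector of the scout. Let $t_n=\gamma(n-n_2)$, and consider the steps with $0\le t_n\le T_1:=24\log S+5$. All of them precede $\bar n$. Let $\mathbb J$ act as $J(\sqrt\lambda)$ on each eigenspace. Then
\[
e^{t\mathbb J}Y_{n_2}^\parallel=\big(\sqrt{\lambda_1}f(t)\theta,\ \dot f(t)\theta\big),\qquad
\ddot f+\dot f+\lambda_1f=0 .
\]
Thus $f$ has the form required in Lemma \ref{lem:osc}, with
\[
\Omega=\sqrt{\lambda_1-\tfrac14}\in[\sqrt3/2,\sqrt S],\qquad D\ge cS^{50},\qquad |\dot f|\le S^{50}.
\]

Let $Z_n=Y_n-e^{t_n\mathbb J}Y_{n_2}^\parallel$. Since $|Y_n|\le CS^{50}$ and $1-\omega_n\le\gamma$,
\[
Z_{n+1}=e^{\gamma\mathbb J}Z_n-\gamma\big(0,\nabla G(x^n)\big)+O(S^{51}\gamma^2).
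\]
With \eqref{eq:aligned}, this gives $|Z_n|\le CS^7$ and $|Z_{n+1}-Z_n|\le\gamma S^8$. So the piecewise linear interpolant $\Delta(t)$ of $x^n-f(t_n)\theta$ satisfies $|\dot\Delta|\le S^8$. We sum the recursion and replace the sum by an integral, whose integrand has Lipschitz constant $O(S^{51})$. This yields
\begin{equation}\label{eq:duhamel}
Z_n=e^{t_n\mathbb J}Z_{n_2}-\int_0^{t_n}e^{(t_n-s)\mathbb J}\big(0,\nabla G(f(s)\theta+\Delta(s))\big)\,ds+O(S^{-8}).
\end{equation}
The integral equals
\[
\int\!\!\int_0^{t_n}\Psi_\xi(s)\,e^{\ii(\xi\cdot\theta)f(s)}\,ds\,d\mu(\xi),\qquad
\Psi_\xi(s)=e^{\ii\xi\cdot\Delta(s)}e^{(t_n-s)\mathbb J}(0,\ii\xi).
\]
Here $|\Psi_\xi|\le|\xi|$ and $|\dot\Psi_\xi|\le S^8|\xi|(1+|\xi|)$. By Lemma \ref{lem:osc},
\[
\sup_{t\le T_1}\Big|\int_0^te^{\ii(\xi\cdot\theta)f(s)}\,ds\Big|\le S^{-18}|\xi\cdot\theta|^{-1/2}.
\]
Integrate by parts in $s$, and use \eqref{eq:good} and $|\Pi z|\le S$. The integral in \eqref{eq:duhamel} is then at most $CT_1S^{-10}S^{3/2}\le S^{-8}$.

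For $t_n\ge24\log S$, the last claim of Lemma \ref{lem:growth} bounds the first term in \eqref{eq:duhamel} by $CS^{-5}$. Since $\pi/\Omega<4$, the function $f$ vanishes somewhere in $[24\log S,24\log S+4]$. At the next step, which we call $n_*$, we have $|f(t_{n_*})|\le\gamma S^{50}=S^{-10}$. Hence $|x^{n_*}|\le CS^{-5}$, and
\[
F_-^{n_*}\le F(x^{n_*})\le F(0)+\frac1{2S}.
\]

\emph{Step 5: retention.}
Apply Theorem \ref{thm:retain} at step $n_*$, with $\delta=1/(2S)$ and, by \eqref{eq:Hbar}, $\bar H=e^{3S^3}$. Then $k\le4S^{63}$ and $\underline m\ge e^{-9S}$. The smallness condition holds because $w=S^4e^{-S^4}$. Since $n_*+k<S^{67}$, the stated bound follows.

Finally, Lemma \ref{lem:energy} shows that $u_j^n\to0$. The coefficients $\tau_n$ and $b_n$ are bounded below by positive numbers, because $\epsilon\le M^n\le1+\epsilon$. So \eqref{eq:u} gives $\nabla F(x_j^n)\to0$. The sequence $x_j^n$ is bounded, and its limit points are critical points with value at most $F(0)+1/S$. This proves the last assertion.
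\end{proof}

The parameters depend on $F$ only through $S$. The number of evaluations is polynomial in $S$, and so are $\log(1/\epsilon)$ and the logarithm of the velocity scale.

\begin{rmk}\label{rmk:examples}
One always has $F(x^\circ)\le F_*+\sup G-\inf G$. If $G$ is minimal at $x^\circ$, then $F(x^\circ)=F_*$.

When $A$ is a multiple of the identity, $\|G\|_A\le2\int(1+|\xi|)^2d|\mu|$ and the gap condition is void. Hence every shifted and rotated Rastrigin function belongs to $\mathcal F(S)$ with $S=O(d)$. So does the Griewank function $1+|x|^2/4000-\prod_k\cos(x_k/\sqrt k)$, after multiplication by $2000$.

For general $A$, nonresonance is a condition of general position. If $A$ is rotated uniformly at random, then $\mathbb E|\Pi\xi|^{-1/2}\le Cd^{1/4}|\xi|^{-1/2}$. Thus $\mathbb E\|G\|_A\le Cd^{1/4}\int(1+|\xi|)^2d|\mu|$.
\end{rmk}

\section{Comparisons and benchmark results}

\subsection{Comparison with agents of fixed mass}

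Let $\chi(x)=(1-4|x|^2)_+$ and $\psi=\chi*\chi/\|\chi\|_2^2$. Then $0\le\psi\le\psi(0)=1$, and $\psi$ vanishes for $|x|\ge1$. It is the Fourier transform of a radial probability measure with second moment $\|\nabla\chi\|_2^2/\|\chi\|_2^2=2d(d+4)$. In particular, $\psi\in C^2$ and $\psi(x)\ge1-(d+4)|x|^2$.

Let $x^\circ$ be a standard Gaussian vector. Let $A=\operatorname{diag}(1,\lambda_2,\dots,\lambda_d)$, where the $\lambda_k$ are uniform in $[2,3]$, all independently. Define
\begin{equation}\label{eq:crater}
F(x)=\tfrac12\langle A(x-x^\circ),x-x^\circ\rangle+d^5\big[\psi(x-x^\circ)-2\psi(d(x-x^\circ))\big].
\end{equation}
For large $d$,
\[
F(x^\circ)=-d^5,\qquad F\ge\tfrac12d^5\ \text{ if } |x-x^\circ|=1/d,\qquad F\ge0\ \text{ if } |x-x^\circ|\ge1/d .
\]
Averaging over spheres as in Remark \ref{rmk:examples} gives $\|G\|_A\le Cd^{9+1/4}$, so $F\in\mathcal F(d^{10})$. From positions with $|x_i^0|\le d$, Theorem \ref{thm:main} therefore yields a value at most $1-d^5$, at polynomial cost and with probability at least $1-e^{-d}$.

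We now switch off the exchange. Let $L$ bound the Hessians of all the functions \eqref{eq:crater}.

\begin{thm}\label{thm:lower}
Consider $N$ agents obeying the first two equations of \eqref{eq:scheme} with constant masses. Each may have its own constant parameters $M,h,R,w,\kappa$, subject only to the stability condition $hw(L-2\kappa)\le2RM$. Let $|x_i^0|\le d$ and $v_i^0=V_iz_i$, with $V_i\ge0$ and $z_i$ standard Gaussian and independent of $F$. The parameters, $x_i^0$ and $V_i$ are fixed before $F$ is drawn. For large $d$ and all $\bar n\ge1$, the function \eqref{eq:crater} satisfies
\[
\mathbb P\big(F(x_i^n)<0\text{ for some } i\le N\text{ and } n\le\bar n\big)\le N\bar n\,e^{-cd}.
\]
\end{thm}

\begin{proof}
By the union bound it suffices to treat one agent. Equation \eqref{eq:u} becomes
\[
x^{n+1}=x^n+b(x^n-x^{n-1})-s\nabla F(x^n),\qquad b=\frac1{1+\gamma+\kappa\tau^2},\quad s=b\tau^2,
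\]
with $x^{-1}=x^0-\tau u^0$. The stability condition is the first hypothesis of Lemma \ref{lem:energy}, and it gives $sL\le2(1-b)$. Since $\nabla F(x^\circ)=0$ and $F$ rises by at least $d^5$ within distance $1/d$, we have $L\ge2d^7$. Hence $s\le d^{-7}$.

Let $y^n$ solve the same recursion with $Ay^n$ in place of $\nabla F(x^n)$, and with $y^l=x^l-x^\circ$ for $l=-1,0$. Put $\nu^n=(y^n-y^{n-1})/\sqrt s$. Then $\nu^0=V'z$ for a constant $V'\ge0$.

For $\lambda\in[1,3]$ let $\zeta_\pm$ be the roots of $\zeta^2-(1+b-s\lambda)\zeta+b$. Either $0<\zeta_-\le\zeta_+<1$, or the roots are complex conjugates. Since $(1-\zeta_+)(1-\zeta_-)=s\lambda$,
\[
|1-\zeta_+|\le\sqrt{3s}\le\tfrac12,\qquad |\zeta_-|\le\sqrt b\le|\zeta_+|\le1 .
\]
In each coordinate, the quantity $y^n-\zeta_+y^{n-1}=\zeta_+\sqrt s\,\nu^n+(1-\zeta_+)y^n$ is multiplied by $\zeta_-$ at every step. It follows that
\begin{equation}\label{eq:speed}
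|\nu^n|\le4\big(|y^n|+|y^0|+b^{n/2}V'|z|\big).
\end{equation}

We claim that a fast agent misses the center:
\begin{equation}\label{eq:miss}
\text{if } n=0 \text{ or } b^{n/2}V'\ge d,\quad\text{then}\quad\mathbb P(|y^n|\le2)\le e^{-cd}.
\end{equation}
Write $y_k^n=\alpha_n(\lambda_k)y_k^0+\beta_n(\lambda_k)V'z_k$. Here $\alpha_n$ solves the scalar recursion with $\alpha_{-1}=\alpha_0=1$, and
\[
\beta_n=b\sqrt s\sum_{j=0}^{n-1}\zeta_+^j\zeta_-^{n-1-j}.
\]
It suffices to show that $\max\{|\alpha_n|,V'|\beta_n|\}\ge\frac12$ on at least half of $[2,3]$. Indeed, given such a $\lambda_k$, the coordinate $y_k^n$ is Gaussian with standard deviation at least $\frac12$. So $\mathbb P(|y_k^n|\le2)\le1-c$ for $k\ge2$, and the coordinates are independent.

If $n\sqrt s\le\frac13$, induction gives $0\le\alpha_{j-1}-\alpha_j\le3js$ for $j\le n$. Thus $\alpha_n\ge1-3sn^2\ge\frac23$.

Let $n\sqrt s>\frac13$. If the roots are real, each term with $j\ge n/2$ in the sum for $\beta_n$ is at least $\frac12b^{n/2-1}$. There are at least $n/3$ such terms. Hence $\beta_n\ge b^{n/2}/18$, which is enough.

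The remaining $\lambda$ form an interval on which $\zeta_\pm=\sqrt b\,e^{\pm\ii\vartheta}$ with $0<\vartheta<\pi/2$. There $b\ge\frac14$ and $\operatorname{Im}\zeta_+\le\sqrt{3s}$, so
\[
|\beta_n|=\frac{b\sqrt s\,b^{n/2}|\sin n\vartheta|}{\operatorname{Im}\zeta_+}\ge\tfrac17b^{n/2}|\sin n\vartheta|,
\qquad
\frac{d\lambda}{d(n\vartheta)}=\frac{2\sqrt b\sin\vartheta}{ns}\le11 .
\]
The desired bound holds unless $n\vartheta$ is within $\eta=2\pi/d$ of $\pi\mathbb Z$. The image of Lebesgue measure under $\lambda\mapsto n\vartheta$ has mass at most one. Its density is nondecreasing on its support and bounded by $11$. Apart from the last two, each exceptional interval that meets the support has at most $2\eta/\pi$ times the mass of the interval of length $\pi$ immediately to its right. The exceptional $\lambda$ therefore have measure at most $2\eta/\pi+44\eta<\frac12$. This proves \eqref{eq:miss}.

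Outside an event of probability $\bar ne^{-cd}$, we have $|x^\circ|\le d$ and $|z|\le d$, and none of the events in \eqref{eq:miss} occurs for $n\le\bar n$. Suppose that $n\le\bar n$ is the first step with $|x^n-x^\circ|\le2$. Up to this step, $x^l-x^\circ=y^l$. Hence $n\ge1$ and $b^{n/2}V'<d$, and \eqref{eq:speed} gives $|\nu^n|\le5d^2$.

The last step has length $\sqrt s\,|\nu^n|<1$, so $|x^n-x^\circ|>1$. As $u^n=\sqrt b\,\nu^n$, we obtain
\[
H^n\le6+13d^4<d^5/2 .
\]
By Lemma \ref{lem:energy}, the subsequent polygonal path never meets the sphere $|x-x^\circ|=1/d$. So $F$ stays nonnegative along it.
\end{proof}

The initial velocity is needed as well. An agent that starts at rest with $1\le|x^0-x^\circ|\le2d$ has energy at most $6d^2$. By Lemma \ref{lem:energy}, it never enters the global well of \eqref{eq:crater}, whatever mass it receives.

\begin{rmk}\label{rmk:optimal}
The level $F(x^\circ)$ in Theorem \ref{thm:main} cannot be lowered. This follows from the standard hidden-well argument \cite{NY}. For $|y|=\frac12$ let $F_y(x)=\frac12|x|^2-\psi(8(x-y))$. Then $F_y\in\mathcal F(Cd^2)$, $F_y(0)=0$ and $\min F_y\le-\frac78$. Outside the ball of radius $\frac18$ about $y$, it equals $\frac12|x|^2$. If $y$ is uniform on its sphere, a given point lies in this ball with probability at most $e^{-cd}$. Compare the run of any algorithm on $F_y$ with its run on $\frac12|x|^2$. With $q$ evaluations, it returns a point of negative value with probability at most $(q+1)e^{-cd}$.
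\end{rmk}

\subsection{Optimization of the Rastrigin function with two agents}

Let $F(x)=\sum_{k=1}^dg(x_k)$, where $g(x)=x^2+20\sin^2\pi x$, and let $L=2+40\pi^2$. The initial box below is the one used for this function in \cite{GW}. It does not contain the minimizer $0$.

\begin{thm}\label{thm:two}
Let $N=2$, $h=\frac12$, $\kappa=L$, and let $p>0$ be arbitrary. There are positive constants $R,\epsilon,w_1,w_2,V$, independent of $d$, with the following property. Draw two independent points uniformly from $[-3,-1]^d$. Put agent $1$ at the one with the lower value, at rest and with mass $1$. Put agent $2$ at the other, with mass $0$ and velocity $V\theta$, where $\theta$ is independent and uniform in $[\frac1{100},1]^d$. With probability at least $1-Ce^{-cd}$,
\[
\|x_2^n\|_\infty\le Ce^{-cn}\qquad\text{for all } n\ge0 .
\]
In particular, $F(x_2^n)\le\delta$ after $O(\log(d/\delta))$ iterations, for $0<\delta\le\frac12$.
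\end{thm}

\begin{proof}
Until agent $2$ first leads, the masses remain $1$ and $0$. Each coordinate then follows \eqref{eq:u} with $r_n=1$. We call these trajectories, continued for all $n$, frozen. Lemma \ref{lem:energy} applies to each coordinate separately.

At first we assign the two initial points without ordering them. The coordinates of each frozen agent are then independent and identically distributed. Let $\Phi_i^n$ be the expected value of $g$ at one coordinate of frozen agent $i$, and put $\Phi^0=\Phi_1^0=\Phi_2^0$.

\emph{Step 1: agent $1$.}
As $w_1\to\infty$, its first finitely many steps converge to those of the map $x\mapsto x-g'(x)/L$, and its kinetic energy $\frac12u^2$ at these steps tends to zero. The convergence is uniform in the initial point and in $\gamma,\epsilon\in(0,1]$.

The limiting map is increasing and preserves both $[-3,-\frac34]$ and $[-\frac52,-\frac34]$. All critical points of $g$ in $[-3,-\frac34]$ are nondegenerate. The local minima there lie near $-3,-2,-1$, with values at most $9,4,1$. Every noncritical starting point converges monotonically to a local minimum. So the limiting expected value is at most $\frac14\cdot9+\frac34\cdot4=5.25$. Also, the first step strictly lowers the expected value. Since the energy is nonincreasing, we can fix $n_1$, $w_1$ and $c_1>0$, independent of $\gamma$ and $\epsilon$, such that
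\begin{equation}\label{eq:one}
\Phi_1^n\le\Phi^0-c_1\quad(n\ge1),\qquad \Phi_1^n\le5.4\quad(n\ge n_1).
\end{equation}
With probability $\frac15$, a coordinate starts within $\frac15$ of $-2$. Its energy is then below $12$, so it never crosses $-\frac32$. Hence $\Phi_1^n\ge0.45$ for all $n$.

\emph{Step 2: agent $2$.}
Let $\Omega=\frac15$, $2\omega^2=\frac14+\Omega^2$ and $t_*=5\pi$. Set $w_2=\omega^2R^2\epsilon$ and $V=RK$, with $K$ to be chosen. Then $\tau_n=\gamma\omega$, and the frozen trajectory does not depend on $\epsilon$. In the time $t=\gamma n$, \eqref{eq:u} is a consistent one-step method for
\[
\ddot x+\dot x+\omega^2g'(x)=0,\qquad x(0)=x_0\in[-3,-1],\quad \dot x(0)=K\theta_k .
\]
For fixed $K$ it converges to this equation as $\gamma\to0$, uniformly in the data and in $t\le t_*$.

Put $\sigma_1(t)=\Omega^{-1}e^{-t/2}\sin\Omega t$ and $\sigma_0=\dot\sigma_1+\sigma_1$. Then
\[
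x(t)=x_0\sigma_0(t)+K\theta_k\sigma_1(t)-20\pi\omega^2\int_0^t\sigma_1(t-t')\sin(2\pi x(t'))\,dt' .
\]
Thus $x-K\theta_k\sigma_1$ is bounded in $C^1[0,t_*]$ independently of $K$. Integrate by parts, using Lemma \ref{lem:osc} with $f=K\sigma_1$ and $\nu=2\pi\theta_k$. This shows that the integral is $O(K^{-1/2})$, uniformly in the data.

We have $|\sigma_0|\le1=\sigma_0(0)$ and $3|\sigma_0(t_*)|<0.0012$. As $K\to\infty$, the set $\{t\in[0,t_*]:K\sigma_1(t)\le20\}$ shrinks to $\{0,t_*\}$. Fix $K$ large and then take $\gamma$ small. For $n\le n_*:=\lfloor t_*/\gamma\rfloor$ put $s=K\sigma_1(\gamma n)\ge0$. A coordinate $x$ of the frozen agent satisfies the following.
\begin{itemize}
\item If $s>20$, then $|x-s\theta_k|\le3.002$, so $\Phi_2^n\ge(\mathbb Ex)^2>10$.
\item If $s\le20$ and $\gamma n<1$, then $|x-x_0-s\theta_k|\le0.002$. Since $x_0$ is uniform over two periods, $\Phi_2^n\ge10-0.04\pi$.
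\item If $s\le20$ and $\gamma n\ge1$, then $|x-s\theta_k|\le0.002$. If moreover $s>0.4$, then
\[
\Phi_2^n\ge\int_0^120\sin^2(\pi sy)\,dy-0.2-0.04\pi\ge10\Big(1-\frac1{0.8\pi}\Big)-0.33>5.6 .
\]
\end{itemize}
Let $\mathcal W$ be the set of steps $n\le n_*$ with $\gamma n\ge1$ and $s\le0.4$. At these steps all coordinates satisfy $|x|\le0.41$. At the other steps up to $n_*$, we have $\Phi_2^n>5.6$. We now fix $\gamma$, and hence $R=2\gamma$, so small that in addition
\[
n_*\in\mathcal W,\qquad \Phi_2^{n_*}\le0.1,\qquad \Phi_2^n\ge\Phi^0-c_1/2\quad(n\le n_1).
\]

\emph{Step 3: the change of leader.}
By \eqref{eq:one} and Step 2, $\Phi_2^n-\Phi_1^n\ge c$ for all $1\le n\le n_*$ outside $\mathcal W$. Also $\Phi_1^{n_*}-\Phi_2^{n_*}\ge c$. The number $n_*$ and the bounds on the coordinates do not depend on $d$. By Hoeffding's inequality, the values of $F$ at the two frozen agents are ordered in the same way at all these steps, except with probability $Ce^{-cd}$. Ordering the initial points at most doubles this probability, and almost surely makes agent $1$ the leader at step $0$. Outside the exceptional event, agent $2$ therefore first leads at some step $n\in\mathcal W$.

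\emph{Step 4: capture.}
At that step $\phi_1^n=1$, so $m_2^{n+1}=\frac12$. For agent $2$ this gives $b_n\le2/r_n\le3\sqrt\epsilon$. The coordinates of $u^n-\tau_n\nabla F(x^n)$ are bounded independently of $d$ and $\epsilon$. Fix $\epsilon$ so small that $\|u^{n+1}\|_\infty\le0.01$. Since $\tau_{n+1}\le1$, we get $\|x^{n+1}\|_\infty\le0.42$. Every coordinate then has energy less than $19$.

By Lemma \ref{lem:energy}, all coordinates stay in $(-\frac12,\frac12)$ from then on, whatever the later masses are. On this interval, $x^2\le g(x)\le Cg'(x)^2$. The coefficients $\tau_l$ and $b_l$ are bounded below independently of $d$, and \eqref{eq:u} gives $\tau_l|g'(x^l)|\le|u^l|+|u^{l+1}|/b_l$. So for $l>n$ the energy of each coordinate satisfies
\[
H^l\le C\big(|u^l|^2+|u^{l+1}|^2\big)\le C\big(H^l-H^{l+2}\big).
\]
It therefore decays geometrically, at a rate independent of $d$. Up to step $n\le n_*$ the coordinates are bounded by a constant, and the theorem follows.
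\end{proof}

\section{Conclusion}

The exchange of mass changes the complexity of energy-stable inertial search. The schemes of Gu and Wang reach the center value of a nonresonantly perturbed quadratic at polynomial cost, while agents of fixed mass can require exponential cost. On the Rastrigin function two agents suffice in high dimension.

The general bound uses a quadratic far field, a small exponent $p$ and polynomially many agents. We do not know whether it holds for $p=1$, for a bounded number of agents, or with a general strongly convex function in place of the quadratic. The lower bound concerns constant parameters, and does not exclude an external schedule that imitates the loss of mass.

\end{document}
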